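\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[breaklinks=true]{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Db}{\mathbb{D}}
\renewcommand{\vec}{\bm}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\|{#1}\|_{\infty}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{A short proof of the asymptotic validity of multiplier tests of
extreme-value dependence for multivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{KSY11} test for extreme-value dependence by inserting the empirical copula
into the max-stability relation, and calibrate the resulting statistics by means
of multipliers. A short proof of the asymptotic validity of this procedure is
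given, in every dimension and under the original smoothness condition. It rests
on a finite-sample identity by which the empirical copula process has, up to a
remainder of at most $d/\sqrt{n}$, the same form as its multiplier replicates.
One limit of real sequences then covers the process and the replicates, in the
interior of the unit cube and on its boundary. No asymptotic result on empirical
copulas, quantile processes or estimators of partial derivatives is taken for
granted, and the multipliers need only have mean zero and variance one.
\end{abstract}

\section{Introduction}

Consider independent observations $\vec X_1,\dots,\vec X_n$ from a distribution
on $\Rset^d$ whose cumulative distribution function (c.d.f.) $F$ has continuous
margins $F_1,\dots,F_d$. By the theorem of \cite{Skl59}, exactly one copula $C$
satisfies $F(\vec x) = C\{F_1(x_1),\dots,F_d(x_d)\}$ for all $\vec x \in \Rset^d$.
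The {\em extreme-value} copulas, which describe the limiting dependence between
componentwise maxima \citep[see][]{GudSeg10}, are those for which the
{\em max-stability} relation
$$
H_{0,r}: \quad C(\vec u) = \{C(u_1^{1/r},\dots,u_d^{1/r})\}^r
\quad \mbox{for all } \vec u \in [0,1]^d
$$
holds for every $r > 0$.

Bivariate tests of extreme-value dependence go back to \cite{GhoKhoRiv98}; see
\cite{BucKoj14} for a survey. In arbitrary dimension, \cite{KSY11} proposed to
compare empirical versions of the two sides of $H_{0,r}$, and to obtain $p$-values
by the multiplier method of \cite{Sca05} and \cite{RemSca09}. Their main theorem,
stated as their Propositions~1--3, says that the test process and its replicates
converge jointly to independent copies of one limit, and that the derived
Cram\'er--von Mises statistics do so too.

Much of the proof of that theorem lies in earlier papers. \cite{KSY11} show that
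their estimators of the partial derivatives of $C$ are bounded, and uniformly
consistent away from the boundary, in order to apply Proposition~3.2 of
\cite{Seg12}. That result depends on Lemma~A.1 of \cite{RemSca09} and on the weak
convergence of the empirical copula process, which \cite{Seg12} derives with the
help of a theorem of \cite{Kie70} on quantile processes. Analytic proofs of this
weak convergence were later given by \cite{BucVol13}, \cite{BucSegVol14} and
\cite{Seg15}. They go through the differentiability of the map that sends a
c.d.f.\ to its inverse, and do not treat replicates that involve estimated partial
derivatives. For such replicates, the extensions to time series by \cite{BucRup13}
and \cite{BucKoj16} retain the two requirements on the estimators mentioned above.

The purpose of this note is to replace this chain of results by one short argument,
which has two ingredients. The first is that the margins of the empirical copula
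are known in advance, being uniform up to $1/n$. Because of this, the empirical
copula process can be written in the same form as its replicates before any limit
is taken. The second is to evaluate that common form along a convergent sequence
of points. The boundary of the cube, where the partial derivatives of $C$ may be
discontinuous, then only calls for the remark that a bounded sequence times a null
sequence tends to zero. From empirical process theory, we use the bracketing
central limit theorem and the extended continuous mapping theorem, once each.

Sections~\ref{process} and~\ref{tests} define the processes and the statistics and
state the results. The common form is derived in Section~\ref{representation}, and
Section~\ref{discussion} compares the argument with earlier ones. The passage to
the limit is carried out in the two appendices.

Throughout, $\ell^\infty([0,1]^d)$ is the space of bounded real functions on the
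unit cube with the supremum norm $\norm{\cdot}$, and `$\leadsto$' stands for weak
convergence as in Chapter~18 of \cite{van98}. For $\vec u \in [0,1]^d$, we write
$\vec u^r = (u_1^r,\dots,u_d^r)$ and $\pi_j \vec u = (1,\dots,1,u_j,1,\dots,1)$,
with $u_j$ in position $j$. Inequalities and minima of vectors are understood
coordinatewise, as is the statement that a point lies {\em between} two others.
Finally, $0^0 = 1$.

\section{Weak convergence of the empirical copula process and of its replicates}
\label{process}

Write $R_{ij}$ for the rank of $X_{ij}$ in the $j$th component sample, and put
$\vec{\hat U}_i = (R_{i1},\dots,R_{id})/(n+1)$. The empirical copula and the
empirical copula process are
$$
C_n(\vec u) = \frac{1}{n} \sum_{i=1}^n \1(\vec{\hat U}_i \leq \vec u)
\qquad \mbox{and} \qquad
\Cb_n = \sqrt{n}\,(C_n - C).
$$
As in \cite{KSY11}, the only smoothness assumption is that of \cite{Seg12}:
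\begin{description}
\item[($\CC$)] for each $j \in \{1,\dots,d\}$, the partial derivative
$C^{[j]} = \partial C/\partial u_j$ is defined and continuous on
$V_j = \{\vec u \in [0,1]^d : 0 < u_j < 1\}$.
\end{description}
A copula is nondecreasing and 1-Lipschitz in each argument, so
$0 \leq C^{[j]} \leq 1$ on $V_j$. Outside $V_j$, we give $C^{[j]}$ arbitrary values
in $[0,1]$; the limits below do not depend on them.

For given $j$ and $n$, let $\vec u^+$ and $\vec u^-$ be the points obtained from
$\vec u$ by changing $u_j$ into $u_j^+ = \min(u_j + n^{-1/2},1)$ and
$u_j^- = \max(u_j - n^{-1/2},0)$, respectively. Note that
$u_j^+ - u_j^- \geq n^{-1/2}$. The derivative $C^{[j]}$ is estimated by
$$
C_n^{[j]}(\vec u) = \frac{C_n(\vec u^+) - C_n(\vec u^-)}{u_j^+ - u_j^-}.
$$

Fix an integer $N \geq 1$. The multipliers $Z_i^{(k)}$, $i \geq 1$,
$k \in \{1,\dots,N\}$, are i.i.d., independent of the observations, and have mean~0
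and variance~1. For $k \in \{1,\dots,N\}$, the $k$th replicate of $\Cb_n$ is
\begin{equation}
\label{replicate}
\Cb_n^{(k)}(\vec u)
= \alpha_n^{(k)}(\vec u) - \sum_{j=1}^d C_n^{[j]}(\vec u)\, \alpha_n^{(k)}(\pi_j \vec u),
\end{equation}
where
$$
\alpha_n^{(k)}(\vec u) = \frac{1}{\sqrt{n}} \sum_{i=1}^n Z_i^{(k)}
\left\{ \1(\vec{\hat U}_i \leq \vec u) - C_n(\vec u) \right\}.
$$
The index $k = 0$ is reserved for the object being replicated, so that
$\Cb_n^{(0)} = \Cb_n$.

To describe the limits, let $\alpha^{(0)},\dots,\alpha^{(N)}$ be independent
$C$-Brownian bridges, that is, centered Gaussian processes with continuous paths
and covariance function $C\{\min(\vec u,\vec u')\} - C(\vec u) C(\vec u')$. Set
\begin{equation}
\label{limitC}
\Cb^{(k)}(\vec u)
= \alpha^{(k)}(\vec u) - \sum_{j=1}^d C^{[j]}(\vec u)\, \alpha^{(k)}(\pi_j \vec u),
\qquad k \in \{0,\dots,N\}.
\end{equation}

The next statement is the one that \cite{KSY11} deduce from \cite{Seg12}. It is
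proved here, in Appendix~\ref{proofs}, together with the results of the next section.

\begin{prop}
\label{propC}
If Condition ($\CC$) holds, then
$$
\left( \Cb_n^{(0)},\Cb_n^{(1)},\dots,\Cb_n^{(N)} \right) \leadsto
\left( \Cb^{(0)},\Cb^{(1)},\dots,\Cb^{(N)} \right)
\qquad \mbox{in } \{\ell^\infty([0,1]^d)\}^{N+1}.
$$
\end{prop}

\section{Description and validity of the tests}
\label{tests}

Let $r \geq 1$. The test process for $H_{0,r}$ and its replicates are
\begin{align*}
\Db_{r,n}^{(0)}(\vec u) &= \sqrt{n} \left[ \{C_n(\vec u^{1/r})\}^r - C_n(\vec u) \right], \\
\Db_{r,n}^{(k)}(\vec u) &= r \{C_n(\vec u^{1/r})\}^{r-1} \Cb_n^{(k)}(\vec u^{1/r})
- \Cb_n^{(k)}(\vec u), \qquad k \in \{1,\dots,N\}.
\end{align*}
Their limits will be the independent and identically distributed processes
\begin{equation}
\label{limitD}
\Db_r^{(k)}(\vec u) = r \{C(\vec u^{1/r})\}^{r-1} \Cb^{(k)}(\vec u^{1/r})
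- \Cb^{(k)}(\vec u), \qquad k \in \{0,\dots,N\}.
\end{equation}
The following is Proposition~2 of \cite{KSY11}. Its first component is their
Proposition~1.

\begin{prop}
\label{propD}
If Condition ($\CC$) and $H_{0,r}$ hold, where $r \geq 1$, then
$$
\left( \Db_{r,n}^{(0)},\Db_{r,n}^{(1)},\dots,\Db_{r,n}^{(N)} \right) \leadsto
\left( \Db_r^{(0)},\Db_r^{(1)},\dots,\Db_r^{(N)} \right)
\qquad \mbox{in } \{\ell^\infty([0,1]^d)\}^{N+1}.
$$
\end{prop}

For $k \in \{0,\dots,N\}$, with all integrals taken over $[0,1]^d$, define
\begin{equation}
\label{statistics}
\begin{aligned}
S_{r,n}^{(k)} &= \int \{\Db_{r,n}^{(k)}(\vec u)\}^2 \, \dd \vec u, & \qquad
T_{r,n}^{(k)} &= \int \{\Db_{r,n}^{(k)}(\vec u)\}^2 \, \dd C_n(\vec u), \\
S_r^{(k)} &= \int \{\Db_r^{(k)}(\vec u)\}^2 \, \dd \vec u, & \qquad
T_r^{(k)} &= \int \{\Db_r^{(k)}(\vec u)\}^2 \, \dd C(\vec u).
\end{aligned}
\end{equation}
The test statistics are $S_{r,n}^{(0)}$ and $T_{r,n}^{(0)}$. The approximate
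$p$-value of either one is the proportion of its $N$ replicates that are at least
as large. This rule is based on Proposition~3 of \cite{KSY11}, which reads as follows.

\begin{prop}
\label{propST}
If Condition ($\CC$) and $H_{0,r}$ hold, where $r \geq 1$, then
$$
\left( S_{r,n}^{(0)},\dots,S_{r,n}^{(N)} \right) \leadsto
\left( S_r^{(0)},\dots,S_r^{(N)} \right)
\quad \mbox{and} \quad
\left( T_{r,n}^{(0)},\dots,T_{r,n}^{(N)} \right) \leadsto
\left( T_r^{(0)},\dots,T_r^{(N)} \right)
$$
in $[0,\infty)^{N+1}$, and each of the two limits has i.i.d.\ components.
\end{prop}

\section{A common form for the process and its replicates}
\label{representation}

In this section, $n$ is fixed and Condition ($\CC$) is in force. The vectors
$\vec U_i = (F_1(X_{i1}),\dots,F_d(X_{id}))$ are i.i.d.\ with c.d.f.\ $C$. After
discarding a null event, we may assume that, for each $j$, the numbers
$U_{1j},\dots,U_{nj}$ are distinct and lie in $(0,1)$; their ranks are then the
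$R_{ij}$. Let $G_n$ be the empirical c.d.f.\ of $\vec U_1,\dots,\vec U_n$. If the
margins were known, one would work with
$$
\beta_n^{(0)} = \sqrt{n}\,(G_n - C), \qquad
\beta_n^{(k)}(\vec u) = \frac{1}{\sqrt{n}} \sum_{i=1}^n Z_i^{(k)}
\left\{ \1(\vec U_i \leq \vec u) - G_n(\vec u) \right\}, \quad k \in \{1,\dots,N\}.
$$

For $t \in [0,1]$, let $v_{nj}(t)$ be the order statistic of rank
$\lfloor (n+1)t \rfloor$ of $U_{1j},\dots,U_{nj}$, those of ranks $0$ and $n+1$ being
defined as $0$ and $1$. Put $\vec v_n(\vec u) = (v_{n1}(u_1),\dots,v_{nd}(u_d))$.
Then $\vec{\hat U}_i \leq \vec u$ if and only if $\vec U_i \leq \vec v_n(\vec u)$,
so that
\begin{equation}
\label{substitution}
C_n = G_n \circ \vec v_n
\qquad \mbox{and} \qquad
\alpha_n^{(k)} = \beta_n^{(k)} \circ \vec v_n
\end{equation}
for $k \geq 1$. For $k = 0$, we take the second equality as the definition of
$\alpha_n^{(0)}$. Thus,
\begin{equation}
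\label{decomposition}
\Cb_n(\vec u) = \alpha_n^{(0)}(\vec u)
+ \sqrt{n} \left[ C\{\vec v_n(\vec u)\} - C(\vec u) \right].
\end{equation}

Now read~(\ref{decomposition}) at the point $\pi_j \vec u$. The left-hand side is at
most $n^{-1/2}$ in absolute value, because
$n C_n(\pi_j \vec u) = \min\{\lfloor (n+1)u_j \rfloor, n\}$ is within~1 of $n u_j$.
The bracket equals $v_{nj}(u_j) - u_j$, because $v_{nl}(1) = 1$ for all $l$ and $C$
has uniform margins. Hence,
\begin{equation}
\label{margin}
\left| \sqrt{n}\, \{v_{nj}(u_j) - u_j\} + \alpha_n^{(0)}(\pi_j \vec u) \right|
\leq n^{-1/2}.
\end{equation}

As a function of any one of its arguments, $C$ is continuous on $[0,1]$ and
differentiable on $(0,1)$. Moving from $\vec u$ to $\vec v_n(\vec u)$ one coordinate
at a time, we thus get from the mean value theorem that
$$
C\{\vec v_n(\vec u)\} - C(\vec u)
= \sum_{j=1}^d C^{[j]}(\vec w_j) \{v_{nj}(u_j) - u_j\}
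$$
for some points $\vec w_1,\dots,\vec w_d$ between $\vec u$ and $\vec v_n(\vec u)$.
Inserting this and~(\ref{margin}) into~(\ref{decomposition}) gives
\begin{equation}
\label{key}
\Cb_n(\vec u) = \alpha_n^{(0)}(\vec u)
- \sum_{j=1}^d C^{[j]}(\vec w_j)\, \alpha_n^{(0)}(\pi_j \vec u) + \rho_n(\vec u),
\qquad |\rho_n(\vec u)| \leq \frac{d}{\sqrt{n}}.
\end{equation}

Up to $\rho_n$, this is~(\ref{replicate}) for $k = 0$, with $C^{[j]}(\vec w_j)$ in
place of $C_n^{[j]}(\vec u)$. Moreover, these two coefficients are of the same kind.
Indeed, write $C_n = C + n^{-1/2} \Cb_n$ in the definition of $C_n^{[j]}$. By the
mean value theorem and the bound $u_j^+ - u_j^- \geq n^{-1/2}$, there is a point
$\vec w_j'$ between $\vec u^-$ and $\vec u^+$ such that
\begin{equation}
\label{coefficient}
\left| C_n^{[j]}(\vec u) - C^{[j]}(\vec w_j') \right|
\leq \left| \Cb_n(\vec u^+) - \Cb_n(\vec u^-) \right|.
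\end{equation}
For this reason, a single limit, namely~(\ref{onelimit}) in Appendix~\ref{proofs},
serves for all $N+1$ processes.

\section{Discussion}
\label{discussion}

Table~\ref{comparison} lists the steps of the earlier proof and what takes their
place. The saving comes from the order of the operations. In \cite{Seg12} and
\cite{KSY11}, each factor is first replaced by its ideal counterpart, uniformly in
$\vec u$. This calls for one result on the quantile process and another on the
estimators $C_n^{[j]}$. Since these estimators, and the coefficients
$C^{[j]}(\vec w_j)$, need not converge uniformly on the whole cube, a strip along
the boundary must also be cut out and controlled, once for $\Cb_n$ and once for the
replicates. The analytic proofs of \cite{BucVol13} and \cite{Seg15} shorten the
part that concerns $\Cb_n$, but they still contain a lemma on inverses and a
boundary strip. Here, nothing is replaced before the final limit, and no uniform
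convergence is ever needed for the coefficients.

\begin{table}[tbp]\small
\begin{center}
\caption{Steps in the proof of Propositions~\ref{propC}--\ref{propST}. KSY stands
for \cite{KSY11}.}
\label{comparison}
\medskip
\begin{tabular}{p{3.9cm} p{6.6cm} p{3.9cm}}
\toprule
Step & Earlier proof & Present proof \\
\midrule
Known margins & Donsker's theorem and the multiplier central limit theorem
& Lemma~\ref{clt} \\[0.5ex]
Passage to ranks & \citet[Lemma~A.1]{RemSca09}
& (\ref{substitution}) and (\ref{margin}) \\[0.5ex]
Quantile process & \cite{Kie70}, or differentiability of the inverse map
& (\ref{margin}) \\[0.5ex]
Limit of $\Cb_n$ & \citet[Proposition~3.1]{Seg12}
& (\ref{key}) and (\ref{onelimit}) \\[0.5ex]
Bound on $C_n^{[j]}$ & Counting of ranks in KSY & not needed separately \\[0.5ex]
Consistency of $C_n^{[j]}$ & Lemma~2 of KSY & (\ref{coefficient}) \\[0.5ex]
Limit of the replicates & \citet[Proposition~3.2]{Seg12}
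& (\ref{onelimit}) again \\[0.5ex]
Taking the $r$th power & Functional delta method & mean value theorem \\[0.5ex]
Integral against $C_n$ & Lemma~1 of KSY & same bound,~(\ref{integral}) \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The individual devices are not new. Decomposition~(\ref{decomposition}) is the usual
starting point and is equation~(3.4) in \cite{Seg12}. Inequality~(\ref{margin}) is a
form of the elementary relation between the uniform empirical and quantile processes
that underlies the results of \cite{Kie70} and \cite{Ver72}. The splitting
behind~(\ref{coefficient}) opens the proof of Lemma~2 of \cite{KSY11}. That the
vanishing of the marginal bridges at 0 and 1 compensates for the discontinuities of
$C^{[j]}$ is the insight of \cite{Seg12}. The reduction to a deterministic problem is
made by \cite{BucVol13} and, through the extended continuous mapping theorem, by
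\cite{Seg15}. Checking uniform convergence along sequences of points is classical,
and \cite{BucSegVol14} use one-sided versions of this criterion. The contribution of
this note is the common form given by~(\ref{key}) and~(\ref{coefficient}), and the
observation that it reduces the whole theorem to one limit.

The proof gives slightly more than the statements of \cite{KSY11}. Their assumption
$\int_0^\infty \{\Pr(|Z_1^{(1)}| > x)\}^{1/2} \dd x < \infty$, which comes from the
multiplier central limit theorem for arbitrary Donsker classes, is not used. Also,
the convergence is joint over finitely many values of $r \geq 1$ for which $H_{0,r}$
holds. This covers the sum $T_{3,n}^{(0)} + T_{4,n}^{(0)} + T_{5,n}^{(0)}$ that they
recommend in practice.

\appendix

\section{Proofs of Propositions~1, 2 and~3}
\label{proofs}

We begin with a lemma in which nothing is random. Let $A$ be the set of continuous
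functions $a : [0,1]^d \to \Rset$ such that $a(\pi_j \vec u) = 0$ for all $j$ and all
$\vec u \notin V_j$.

\begin{lem}
\label{deterministic}
Assume Condition ($\CC$) and let $r \geq 1$. Let $n$ run through an infinite set of
positive integers and, for each such $n$, fix a realization of the sample of size $n$
and of the multipliers. Suppose that, for every $k \in \{0,\dots,N\}$, $\beta_n^{(k)}$
converges uniformly to a function $\alpha^{(k)} \in A$. Define $\Cb^{(k)}$,
$\Db_r^{(k)}$, $S_r^{(k)}$ and $T_r^{(k)}$ from these functions
by~(\ref{limitC})--(\ref{statistics}). Then:
\begin{enumerate}
\item[(i)] $\norm{\Cb_n^{(k)} - \Cb^{(k)}} \to 0$ for every $k$;
\item[(ii)] $\norm{\Db_{r,n}^{(k)} - \Db_r^{(k)}} \to 0$,
$S_{r,n}^{(k)} \to S_r^{(k)}$ and $T_{r,n}^{(k)} \to T_r^{(k)}$ for every $k \geq 1$,
and also for $k = 0$ if $H_{0,r}$ holds.
\end{enumerate}
\end{lem}

\begin{proof}
Functions $f_n$ on $[0,1]^d$ converge uniformly to a continuous function $f$ as soon
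as $f_n(\vec u_n) \to f(\vec u)$ whenever $\vec u_n \to \vec u$. Indeed, if
$|f_n(\vec u_n) - f(\vec u_n)| \geq \varepsilon > 0$ along a subsequence, compactness
allows us to assume that the points $\vec u_n$ converge, which gives a contradiction.
The functions $\Cb^{(k)}$, and hence the $\Db_r^{(k)}$, are continuous: $C^{[j]}$ is
bounded, it is continuous on the relatively open set $V_j$, and it is multiplied
in~(\ref{limitC}) by a continuous function that vanishes outside $V_j$. It therefore
suffices to consider an arbitrary sequence $\vec u_n \to \vec u$ in $[0,1]^d$.

\smallskip
(i) By~(\ref{margin}),
$\sup_t |v_{nj}(t) - t| \leq n^{-1/2} \norm{\beta_n^{(0)}} + n^{-1} \to 0$. Thus
$\vec v_n(\vec u_n) \to \vec u$, and~(\ref{substitution}) yields
$\alpha_n^{(k)}(\vec u_n) \to \alpha^{(k)}(\vec u)$ for every $k$. In the same way,
$\alpha_n^{(k)}(\pi_j \vec u_n) \to \alpha^{(k)}(\pi_j \vec u)$. Consequently, for any
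numbers of the form $s_{nj} = C^{[j]}(\vec w_{nj}) + o(1)$ with
$\vec w_{nj} \to \vec u$,
\begin{equation}
\label{onelimit}
\alpha_n^{(k)}(\vec u_n) - \sum_{j=1}^d s_{nj}\, \alpha_n^{(k)}(\pi_j \vec u_n)
\to \Cb^{(k)}(\vec u), \qquad k \in \{0,\dots,N\}.
\end{equation}
To see this, note that $s_{nj} \to C^{[j]}(\vec u)$ if $\vec u \in V_j$. If
$\vec u \notin V_j$, then $s_{nj}$ is bounded and the factor it multiplies tends to
$\alpha^{(k)}(\pi_j \vec u) = 0$.

Apply~(\ref{key}) at $\vec u_n$. The intermediate points lie between $\vec u_n$ and
$\vec v_n(\vec u_n)$, so they tend to $\vec u$, and~(\ref{onelimit}) gives
$\Cb_n(\vec u_n) \to \Cb^{(0)}(\vec u)$. This holds for every sequence tending to
$\vec u$, in particular for $\vec u_n^+$ and $\vec u_n^-$. The right-hand side
of~(\ref{coefficient}) at $\vec u_n$ therefore tends to zero, so we may take
$s_{nj} = C_n^{[j]}(\vec u_n)$ in~(\ref{onelimit}). In view of~(\ref{replicate}), this
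gives $\Cb_n^{(k)}(\vec u_n) \to \Cb^{(k)}(\vec u)$ for $k \geq 1$.

\smallskip
(ii) We have
$$
\Db_{r,n}^{(k)}(\vec u_n)
= r\, \xi_n^{r-1}\, \Cb_n^{(k)}(\vec u_n^{1/r}) - \Cb_n^{(k)}(\vec u_n)
$$
for a number $\xi_n$ between $C(\vec u_n^{1/r})$ and $C_n(\vec u_n^{1/r})$. For
$k \geq 1$, this is the definition. For $k = 0$, it follows from the mean value theorem
for $x \mapsto x^r$, since, under $H_{0,r}$,
$$
\Db_{r,n}^{(0)}(\vec u_n)
= \sqrt{n} \left[ \{C_n(\vec u_n^{1/r})\}^r - \{C(\vec u_n^{1/r})\}^r \right]
- \Cb_n(\vec u_n).
$$
By (i), $\norm{C_n - C} \to 0$, so $\xi_n \to C(\vec u^{1/r})$. As $x \mapsto x^{r-1}$
is continuous on $[0,1]$, (i) now shows that
$\Db_{r,n}^{(k)}(\vec u_n) \to \Db_r^{(k)}(\vec u)$, which proves the first claim.

It follows that $f_n = (\Db_{r,n}^{(k)})^2$ converges uniformly to the continuous
function $f = (\Db_r^{(k)})^2$. Hence $S_{r,n}^{(k)} \to S_r^{(k)}$, and
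\begin{equation}
\label{integral}
\left| T_{r,n}^{(k)} - T_r^{(k)} \right|
\leq \norm{f_n - f} + \left| \int f \, \dd C_n - \int f \, \dd C \right| \to 0,
\end{equation}
because pointwise convergence of c.d.f.s implies weak convergence of the laws.
\end{proof}

The extended continuous mapping theorem \citep[Theorem~18.11]{van98} is used in the
following form. Let $E_0,E_1,\dots$ be subsets of a metric space, and let $g_n$ map
$E_n$ into a second metric space. Assume that $g_n(x_n) \to g_0(x)$ along every
subsequence for which points $x_n \in E_n$ converge to a point $x \in E_0$. If $W_n$
takes values in $E_n$, $W$ takes values in $E_0$, $W_n \leadsto W$, and $g_0(W)$ is
Borel measurable, then $g_n(W_n) \leadsto g_0(W)$.

\begin{proof}[\bf Proof of Propositions~\ref{propC}, \ref{propD} and~\ref{propST}]
Let $W_n = (\beta_n^{(0)},\dots,\beta_n^{(N)})$, and let $E_n$ be the set of its
possible values. By Lemma~\ref{clt} below,
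$W_n \leadsto W = (\alpha^{(0)},\dots,\alpha^{(N)})$, where $W$ takes values in
$E_0 = A^{N+1}$.

The function $\beta_n^{(0)}$ determines $G_n$, whose margins determine $\vec v_n$.
By~(\ref{substitution}), any finite list of the quantities $\Cb_n^{(k)}$,
$\Db_{r,n}^{(k)}$, $S_{r,n}^{(k)}$ and $T_{r,n}^{(k)}$ is thus of the form $g_n(W_n)$.
The corresponding list of limits is $g_0(W)$, where $g_0$ is continuous on $E_0$
by~(\ref{limitC})--(\ref{statistics}). Provided that $H_{0,r}$ holds for the values of
$r$ in the list, Lemma~\ref{deterministic} is precisely the assumption on the maps
$g_n$ stated above. Hence $g_n(W_n) \leadsto g_0(W)$. Finally, the limits with index $k$
are obtained from $\alpha^{(k)}$ by a map that does not depend on $k$, so they are
i.i.d.\ over $k \in \{0,\dots,N\}$.
\end{proof}

\section{Weak convergence when the margins are known}
\label{known}

The lemma below is standard, and we derive it from the bracketing central limit theorem
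\citep[Theorem~19.5 and Lemma~18.15]{van98}, which reads as follows. Let $Y_1,Y_2,\dots$
be i.i.d.\ with law $P$, and let $\mathcal F \subset L^2(P)$ be a class of centered
measurable functions. Let $M(\varepsilon)$ be the least number of brackets
$\{f : g \leq f \leq h\}$ with $\|h - g\|_{L^2(P)} < \varepsilon$ that cover
$\mathcal F$. If $\int_0^1 \{\log M(\varepsilon)\}^{1/2} \dd \varepsilon < \infty$, then
the process $f \mapsto n^{-1/2} \sum_{i=1}^n f(Y_i)$ converges weakly in
$\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance
$\int f f' \, \dd P$ and $L^2(P)$-continuous paths.

\begin{lem}
\label{clt}
For any copula $C$,
$(\beta_n^{(0)},\dots,\beta_n^{(N)}) \leadsto (\alpha^{(0)},\dots,\alpha^{(N)})$ in
$\{\ell^\infty([0,1]^d)\}^{N+1}$, where the $\alpha^{(k)}$ are independent $C$-Brownian
bridges with paths in $A$.
\end{lem}

\begin{proof}
Put $Z_i^{(0)} = 1$ and $Y_i = (\vec U_i,Z_i^{(0)},\dots,Z_i^{(N)})$, and let
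$\mathcal F$ consist of the centered functions
$$
f_{k,\vec u}(\vec x,\vec z) = z_k \{\1(\vec x \leq \vec u) - C(\vec u)\},
\qquad k \in \{0,\dots,N\}, \quad \vec u \in [0,1]^d.
$$
If $\vec u$ and $\vec u'$ lie in a box $[\vec a,\vec b] \subset [0,1]^d$ with sides at
most $\delta$, then
$$
|f_{k,\vec u} - f_{k,\vec u'}| \leq e :=
|z_k| \{\1(\vec x \leq \vec b) - \1(\vec x \leq \vec a) + C(\vec b) - C(\vec a)\},
$$
and $\|e\|_{L^2(P)} \leq 2\{C(\vec b) - C(\vec a)\}^{1/2} \leq 2(d\delta)^{1/2}$. Cutting
the cube into $m^d$ boxes of side $1/m$, we cover $\mathcal F$ by $(N+1)m^d$ brackets
with endpoints $f_{k,\vec a} \pm e$. Hence $M(\varepsilon) = O(\varepsilon^{-2d})$, and
the theorem applies.

Denote the value of the limit at $f_{k,\vec u}$ by $\alpha^{(k)}(\vec u)$. The bound on
$e$ shows that $\vec u \mapsto f_{k,\vec u}$ is continuous into $L^2(P)$, so
$\alpha^{(k)}$ has continuous paths. Since $E(Z_1^{(k)} Z_1^{(l)}) = \1(k = l)$, the
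jointly Gaussian processes $\alpha^{(0)},\dots,\alpha^{(N)}$ are uncorrelated, and hence
independent, $C$-Brownian bridges. Their variance is zero at the finitely many points
$\pi_j \vec u$ with $u_j \in \{0,1\}$, so their paths may be taken in $A$. It remains to
note that $n^{-1/2} \sum_{i=1}^n f_{k,\vec u}(Y_i)$ equals $\beta_n^{(0)}(\vec u)$ for
$k = 0$, and equals
$$
\beta_n^{(k)}(\vec u) + \beta_n^{(0)}(\vec u)\, \frac{1}{n} \sum_{i=1}^n Z_i^{(k)}
$$
for $k \geq 1$. The last term tends to zero in probability, uniformly in $\vec u$, by the
law of large numbers and because $\norm{\beta_n^{(0)}}$ is bounded in probability.
\end{proof}

\end{document}
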